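# Sharp Rates for the Statistical Generalization of Graph Neural Networks on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) on $N$ points sampled from a $d$-dimensional manifold approximates a manifold neural network (MNN). Wang, Cerviño and Ribeiro stated that the resulting generalization gap is $O((\log N/N)^{1/d})$ for $d\ge3$. We determine the correct order. For every small kernel bandwidth $\epsilon$, down to a constant multiple of the connectivity threshold, the gap is $O(\epsilon+1/(N\epsilon^{d/2}))$. The best bandwidth gives $N^{-2/(d+2)}$, with no logarithmic factor. For $d=2$ we obtain $(\log N/N)^{1/2}$. The bounds are uniform over all low-pass filters, do not require bandlimited inputs, and cover node-level and graph-level tasks. A one-layer network on the sphere gives a matching lower bound for every $d\ge3$ and every such bandwidth. The main step is an operator norm estimate for the resolvent of the graph Laplacian.

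## 1. Introduction

Graph neural networks are often trained on one finite graph and then applied to other data from the same source. When the nodes are sampled from a manifold, their statistical generalization can be measured by comparing the empirical risk of the GNN with the risk of the MNN that has the same filters.

Wang et al. (2025) introduced this formulation. Their main theorem states a gap of order $(\log N/N)^{1/d}$ for $d\ge 3$, and $(\log N)^{3/4}N^{-1/2}$ for $d=2$. Their argument compares eigenvectors one at a time and then transports the sample to the manifold.

We compare resolvents instead. A duality argument shows that their difference is at most the *square* of the error in the energy norm. The smoothing effect of the filters then carries this estimate through the nonlinear layers, with no transport step. There are three contributions.

1. We prove generalization bounds of order $N^{-2/(d+2)}$ for $d\geq 3$, and $(\log N/N)^{1/2}$ for $d=2$, on the node level (Theorem 1) and the graph level (Theorem 2). They improve on the stated rates in every dimension $d\geq2$ and remain linear in the spectral continuity constant.
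2. We show that the dependence on both $N$ and $\epsilon$ is optimal for $d\ge3$ (Theorem 3). The same example shows that for $d=2,3$ the bound of Wang et al. (2025) fails at the bandwidth prescribed there.
3. We obtain the same rates for the resolvent, eigenvalues and eigenvectors of the graph Laplacian, assuming only a Lipschitz density (Proposition 1 and Corollary 1).

## 2. Related works

### 2.1 Generalization bounds of GNNs

**Node level tasks.** The closest work is Wang et al. (2025), whose model and risks we adopt. The companion paper of Wang et al. (2024) bounds a gap between optimal risks by $(\log N/N)^{1/(d+4)}$. Keriven & Viegas (2026) develop a general theory of learning from one large graph, and record $(\log N/N)^{1/d}$ as the rate for the manifold model.

**Graph level tasks.** Maskey et al. (2022) treat message passing networks on random graphs with a fixed kernel. Wang et al. (2025) treat manifold classification with a shrinking kernel, with the same rates as on the node level.

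### 2.2 Neural networks and Laplacians on manifolds

Up to logarithms, Chew et al. (2023) prove convergence of GNNs to MNNs at rate $N^{-2/(d+6)}$, and Calder & García Trillos (2022) prove spectral convergence at rate $N^{-1/(d+4)}$. The exponent $2/(d+4)$ was reached for eigenvalues by Cheng & Wu (2022), and for eigenpairs by Wahl (2024) and García Trillos et al. (2025). The last paper assumes a $C^{2,\alpha}$ density and shows that this exponent is minimax when eigenfunctions are compared in $H^1$. A Lipschitz loss only requires $L^2$ control, which leaves room for our faster rate.

Armstrong & Venkatraman (2023) use homogenization to treat very sparse Euclidean graphs. Li et al. (2025) and Bae & Polonik (2026) study spectral bias and fluctuations for $\epsilon\gg N^{-2/(d+4)}$. Chaubet & Divol (2025) find minimax rates for general estimators on a known manifold.

Several of our tools are borrowed:

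- The duality is the Aubin–Nitsche argument from finite elements (Ciarlet, 1978).
- Resolvents on different spaces are compared as in Post (2012).
- Lemma 1 is an interpolation estimate of the type used by Burago et al. (2014).
- Lemma 3 combines an inequality of Paulin et al. (2016) with the self-bounding idea of Rudelson (1999).
- Lemma 5 is a weighted form of the Rademacher bound for kernel classes (Bartlett & Mendelson, 2002).

## 3. Preliminaries

### 3.1 Graph neural networks

Let $\mathbf L_N=\operatorname{diag}(\mathbf W\mathbf 1)-\mathbf W$ be the Laplacian of a graph with $N$ nodes and symmetric weights $\mathbf W\geq0$. Graph signals carry the inner product $\langle z,z'\rangle_N=N^{-1}\sum_i z_iz_i'$ and its norm $\|\cdot\|_N$. A filter with frequency response $\hat h$ acts as $\hat h(\mathbf L_N)$. A GNN with $L$ layers computes

$$z_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}\hat h_l^{pq}(\mathbf L_N)z_{l-1}^q\Big),\qquad 1\le p\le F_l,$$

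where $F_0=F_L=1$ and $F_l\le F$. We write $\mathbf H$ for the collection of filters and $\Phi_{\mathbf G}(\mathbf H,\mathbf L_N,z_0)=z_L$ for the output.

### 3.2 Manifold neural networks

Let $\mathcal M$ be a smooth, compact, connected submanifold of a Euclidean space, without boundary and of dimension $d\ge2$. Let $\mu$ be a probability measure on $\mathcal M$ with a positive Lipschitz density $\rho$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The weighted Laplacian

$$\mathcal Lu=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla u)$$

has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_k$. Replacing $\mathbf L_N$ by $\mathcal L$ in the recursion above, with input $f$, defines the MNN features $f_l^p$ and the output $\Phi(\mathbf H,\mathcal L,f)=f_L$. As in the proofs of Wang et al. (2025), the two networks share their frequency responses.

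## 4. Generalization analysis of GNNs based on resolvents

Let $x_1,\dots,x_N$ be i.i.d. with law $\mu$, and let $Pu=(u(x_i))_{i\le N}$.

**Definition 1.** The sampled graph with bandwidth $\epsilon$ has weights $\mathbf W_{ij}=w(x_i,x_j)/N$, where

$$w(x,y)=\epsilon^{-d/2-1}\eta\big(|x-y|/\sqrt\epsilon\big).$$

For the *$\epsilon$-graph*, $\eta=\frac{d+2}{\alpha_d}\mathbb 1_{[0,1]}$, with $\alpha_d$ the volume of the unit ball of $\mathbb R^d$. For the *Gaussian graph*, $\eta(s)=\frac12(4\pi)^{-d/2}e^{-s^2/4}$.

Both kernels satisfy $\int_{\mathbb R^d}\eta(|v|)v_1^2\,dv=1$. The Gaussian weights are half those of Wang et al. (2025), so that their limit is $\mathcal L$ rather than $2\mathcal L$. All our results hold for both graphs.

### 4.1 Manifold label prediction via node label prediction

Let the input $f$ and the target $g$ be bounded measurable functions on $\mathcal M$. In particular, every bandlimited input is allowed.

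**Assumption 1.** Each frequency response satisfies $|\hat h|\le1$ on $[0,\infty)$, tends to $0$ at infinity, and obeys $|\hat h'(\lambda)|\le C_L\lambda^{-d-1}$ for $\lambda>0$.

**Assumption 2.** The nonlinearity $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.

**Assumption 3.** The loss $\ell$ is measurable and $1$-Lipschitz in its first argument, and $\ell(y,y)=0$.

These three assumptions are those of Wang et al. (2025), including the bound $|\hat h|\le1$ used in their proofs. Let $\mathcal H$ be any set of filter collections satisfying Assumption 1. It need not be finite-dimensional. Define

$$R_{\mathbf G}(\mathbf H)=\frac1N\sum_{i=1}^N\ell\big([\Phi_{\mathbf G}(\mathbf H,\mathbf L_N,Pf)]_i,g(x_i)\big),\qquad R_{\mathcal M}(\mathbf H)=\int\ell\big(\Phi(\mathbf H,\mathcal L,f),g\big)\,d\mu,$$

and $GA=\sup_{\mathbf H\in\mathcal H}|R_{\mathcal M}(\mathbf H)-R_{\mathbf G}(\mathbf H)|$. For $\delta\in(0,1)$, put

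$$\Delta=\epsilon+\frac{\vartheta\log(2/\delta)}{N\epsilon^{d/2}},\qquad \vartheta=\begin{cases}1,&d\ge3,\\ \log(1/\epsilon),&d=2.\end{cases}$$

**Theorem 1.** *There are constants $\epsilon_0,C_0,C>0$, depending only on $\mathcal M$ and $\rho$, with the following property. Suppose that Assumptions 1–3 hold and that*

$$\epsilon\le\epsilon_0,\qquad N\epsilon^{d/2}\ge C_0\log(2N/\delta).\tag{1}$$

*Then, with probability at least $1-\delta$,*

$$\sup_{\mathbf H\in\mathcal H}\big\|\Phi_{\mathbf G}(\mathbf H,\mathbf L_N,Pf)-P\Phi(\mathbf H,\mathcal L,f)\big\|_N\le CLF^{L-1}(1+C_L)\|f\|_\infty\,\Delta\tag{2}$$

*and*

$$GA\le C\big(LF^{L-1}(1+C_L)\|f\|_\infty+\|g\|_\infty\big)\Delta.\tag{3}$$

*For large $N$, the following bandwidths satisfy (1) and give $\Delta\le2\epsilon$:*

1. *$\epsilon=\big(\log(2/\delta)/N\big)^{2/(d+2)}$ when $d\ge3$;*
2. *$\epsilon=\big(\log(2/\delta)\log N/N\big)^{1/2}$ when $d=2$.*

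*Proof.* See Appendix D. ∎

The first term of $\Delta$ is the bias of the kernel. For $d\geq3$ and fixed $\delta$, the second is of the order of the reciprocal of the number of neighbors of a node. They balance at about $N^{2/(d+2)}$ neighbors. The bandwidth $\epsilon\approx N^{-2/(d+4)}$ of Wang et al. (2025) gives about $N^{4/(d+4)}$ neighbors, so the better rate is attained on a sparser graph.

The bound is linear in $C_L$, which preserves their trade-off between discriminability and generalization. It involves neither a bandlimit of the input nor the gaps between nonzero eigenvalues.

### 4.2 Manifold classification via graph classification

Consider manifolds $(\mathcal M_k,\mu_k)$, $1\le k\le K$, as in Section 3.2. They have dimensions $d_k$, Laplacians $\mathcal L_k$, bounded inputs $f_k$ and labels $y_k\in\mathbb R$. From each we sample a graph with $N_k$ nodes and bandwidth $\epsilon_k$. Let $\bar z_k(\mathbf H)$ be the average of the GNN output over its nodes, and define $GA$ from

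$$R_{\mathbf G}(\mathbf H)=\sum_{k=1}^K\ell(\bar z_k(\mathbf H),y_k),\qquad R_{\mathcal M}(\mathbf H)=\sum_{k=1}^K\ell\Big(\int\Phi(\mathbf H,\mathcal L_k,f_k)\,d\mu_k,\;y_k\Big).$$

**Theorem 2.** *Suppose that the hypotheses of Theorem 1 hold on each manifold with $\delta/K$ in place of $\delta$, and let $\Delta_k$ be the corresponding value of $\Delta$. With probability at least $1-\delta$,*

$$GA\le LF^{L-1}(1+C_L)\sum_{k=1}^KC(\mathcal M_k,\mu_k)\,\|f_k\|_\infty\,\Delta_k.$$

*Proof.* See Appendix E. ∎

## 5. A matching lower bound

Let $\mathcal M$ be the unit sphere $S^d$ with the uniform measure. Let $\phi$ be the product of the first two coordinates. It is an eigenfunction of $\mathcal L$, and we call its eigenvalue $\lambda$. Take the one-layer ReLU network with the single filter $\hat h(s)=e^{-s}$, together with

$$f=1+\phi,\qquad g=1+e^{-\lambda}\phi,\qquad \ell(y,y')=|y-y'|.$$

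Assumptions 1–3 hold, and $f$ is bandlimited.

**Theorem 3.** *There are $c,C>0$, depending only on $d\geq2$, such that in this example, whenever $\epsilon\le c$ and $N\epsilon^{d/2}\ge C\log(2N)$,*

$$c\Big(\epsilon+\frac1{N\epsilon^{d/2}}\Big)\le\mathbb E\,GA\le C\Big(\epsilon+\frac{\vartheta}{N\epsilon^{d/2}}\Big),\qquad \mathbb P(GA\ge c\epsilon)\ge1-\frac C{N\epsilon^2}.$$

*Proof.* See Appendix F. ∎

Thus for $d\ge3$ no bandwidth in this range does better than $N^{-2/(d+2)}$.

At the bandwidths of Wang et al. (2025), the gap is at least a constant times $N^{-2/(d+4)}$ with probability tending to one. This is $N^{-1/3}$ for $d=2$ and $N^{-2/7}$ for $d=3$, and both exceed the bound in their Theorem 1. The discrepancy arises because their proof uses an estimate in the normalized norm $\|\cdot\|_N$ as an estimate in the Euclidean norm, which introduces an extra factor $N^{-1/2}$. In these two dimensions the change of bandwidth is therefore necessary.

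## 6. Conclusion

For $d\ge3$, the generalization gap of low-pass GNNs on graphs sampled from a manifold is $O(\epsilon+1/(N\epsilon^{d/2}))$, and this order is attained. The optimal rate for these graphs is $N^{-2/(d+2)}$. For $d=2$, a factor $\sqrt{\log N}$ separates our optimized upper and lower bounds. We do not claim that the dependence on $L$, $F$ or $C_L$ is optimal, and the lower bound concerns only the graphs of Definition 1.

## A. Sampled and induced manifold signals

**Notation.** Assume (1), with $\epsilon_0$ small and $C_0$ large. The constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\mathcal M$ and $\rho$. Put

$$r=\sqrt\epsilon,\quad m=Nr^d,\quad \beta=\log(2/\delta),\quad b=\vartheta r^{2-d}\geq1,\quad n=d+\lceil\beta\rceil .$$

Then $n\lesssim\beta\lesssim m$, $r^{-d}\le N$, $\Delta=r^2+\vartheta\beta/m$, and

$$r^2+\sqrt{b\beta/N}\le 2r\sqrt\Delta\le2\Delta.\tag{4}$$

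We say that a statement holds *with high probability* (w.h.p.) if it fails with probability at most $\delta/10$. Fewer than ten such exceptional events occur in the proof of Theorem 1, and each is excluded from the point where it is introduced. By Markov's inequality, a random variable is w.h.p. at most $e$ times its $L^{2n}$ norm.

**Resolvents.** Let $R=(I+\mathcal L)^{-1}$, $R_N=(I+\mathbf L_N)^{-1}$ and $\tau_k=(1+\lambda_k)^{-1}$. The two energies are

$$\mathcal E(u)=\frac12\int|\nabla u|^2\rho^2\,d\mathrm{vol},\qquad \mathcal E_N(z)=\langle z,\mathbf L_Nz\rangle_N=\frac1{2N^2}\sum_{i,j}w(x_i,x_j)(z_i-z_j)^2 .$$

Let $Q$ and $Q_N$ be the symmetric bilinear forms of $\|u\|^2+\mathcal E(u)$ and $\|z\|_N^2+\mathcal E_N(z)$.

We use two classical facts. First, by elliptic regularity for Lipschitz coefficients, $R:L^2\to H^2$ is an isomorphism and the $\phi_k$ are continuous. Second, Nash's heat kernel bound gives $\sum_ke^{-t\lambda_k}\phi_k(x)^2\lesssim1+t^{-d/2}$ (Davies, 1989, Section 2.4). Integrating it against $t^{d-1}e^{-t}\,dt$ yields

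$$\sup_x\sum_k\tau_k^d\phi_k(x)^2\lesssim1.\tag{5}$$

Hence $R^{d/2}$ maps $L^2$ boundedly into $C(\mathcal M)$, and $R^{d/2}$ and $PR^{d/2}$ have Hilbert–Schmidt norms $O(1)$. The same holds for $R^{d-1}$, since $d-1\ge d/2$.

**Local averages.** Let $\mu_N$ be the empirical measure, $B(x,s)=\{y\in\mathcal M:|x-y|\le s\}$, and

$$D=1+r^{-d}\sup_x\mu_N(B(x,r)).$$

Let $\Omega$ be the event that $D\le C$ and $\mu_N(B(x,r/8))\ge cr^d$ for every $x$. Apply Chernoff's bound to the balls of radii $r/16$ and $2r$ around the $O(r^{-d})$ points of an $r/16$-net. By (1), the union bound is absorbed into the exponent. This gives $\mathbb P(\Omega^c)\le e^{-cm}$ and $\mathbb P(D>s)\le e^{-cms}$ for $s\ge C$. So $\Omega$ holds w.h.p., and

$$(\mathbb ED^{3n})^{1/(3n)}\lesssim1+n/m\lesssim1.\tag{6}$$

Put $\kappa(x,y)=r^{-d}e^{-|x-y|/r}$ and $Tv(x)=\int\kappa(x,y)v(y)\,d\mu(y)$. The ball $B(x,jr)$ is covered by $O(j^d)$ balls of radius $r$. Therefore $\int\kappa(x,\cdot)\,d\mu\lesssim1$ and $\int\kappa(x,\cdot)\,d\mu_N\lesssim D$. Jensen's inequality then gives

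$$\int|Tv|^q\,d(\mu+\mu_N)\lesssim D\int|v|^q\,d\mu,\qquad 1\le q\le4.\tag{7}$$

**Smoothing.** Fix a finite atlas and a smooth subordinate partition of unity. To define $Su$, convolve $u$ in each chart with an even, nonnegative, smooth mollifier of radius $cr$, multiply by the partition function, and sum. Then $Su(x)=\langle s_x,u\rangle$, where $s_x\ge0$ is supported in $B(x,r/2)$ and $\int s_x\,d\mu=1$.

Write $[u]_j=\sum_{i\le j}|\nabla^iu|$. Convolution commutes with coordinate derivatives, and the first moments of the mollifier vanish. Thus, for $j\le2$,

$$[Su]_j(x)\lesssim r^{-d}\int_{B(x,r)}[u]_j\,d\mu,\qquad \|Su\|_{H^j}\lesssim\|u\|_{H^j},\qquad \|Su-u\|\lesssim r^2\|u\|_{H^2}.\tag{8}$$

Hölder's inequality gives $[Su]_1\lesssim r^{-d/q}\|[u]_1\|_{L^q}$. For $d\ge3$, use the Sobolev inequality with $q=2d/(d-2)$. For $d=2$, use $\|v\|_{L^q}\lesssim\sqrt q\,\|v\|_{H^1}$ with $q=\log(1/\epsilon)$. In both cases,

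$$\sup_x[Su]_1(x)\lesssim\sqrt b\,\|u\|_{H^2},\qquad\text{and hence}\qquad\sup_x\|Rs_x\|\lesssim\sqrt b.\tag{9}$$

A minimizing geodesic from $x$ to $y$, of length $t$ and initial direction $\xi$, satisfies $t\lesssim|x-y|$ and $y-x=t\xi+O(t^2)$. Along it, (8) gives $[Su]_j\lesssim e^{C|x-y|/r}\,T[u]_j(x)$. The decay of $\eta$ absorbs this exponential factor. Taylor's formula and (9) therefore give

$$w(x,y)\big(Su(x)-Su(y)\big)^2\lesssim\kappa(x,y)\min\big\{b\|u\|_{H^2}^2,\ (T[u]_1(x))^2\big\},\tag{10}$$

$$w(x,y)\big|Su(y)-Su(x)-\nabla Su(x)\cdot(y-x)\big|\lesssim\kappa(x,y)\,T[u]_2(x).\tag{11}$$

We pass from the manifold to the graph with

$$J=PS,\qquad\text{whose adjoint is}\qquad J^*z=\frac1N\sum_iz_is_{x_i}.$$

The map $J$ preserves constants, and $\|J\|\lesssim1$ on $\Omega$ by (7) and (8).

**Lemma 1.** *On $\Omega$, for each $z\in\mathbb R^N$ there is $v\in H^2$ with*

$$\|v\|_{H^2}\lesssim r^{-1}Q_N(z,z)^{1/2},\qquad\|z-Jv\|_N\lesssim r\,\mathcal E_N(z)^{1/2}.$$

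*Moreover, the spectrum of $\mathbf L_N$ lies in $\{0\}\cup[c,\infty)$.*

*Proof.* Let $\omega(x,y)\in[0,1]$ be a fixed smooth function of $|x-y|^2/r^2$ that equals $1$ for $|x-y|\le r/8$ and $0$ for $|x-y|\ge r/4$. Put $\pi_j=\omega(\cdot,x_j)/\sum_i\omega(\cdot,x_i)$ and $v=\sum_jz_j\pi_j$.

On $\Omega$ we have $\sum_j\pi_j=1$ and $|\nabla^l\pi_j|\lesssim r^{-l}m^{-1}\mathbb 1_{B(x_j,r/4)}$ for $l\le2$. Jensen's inequality gives $\|v\|\lesssim\|z\|_N$. For $l=1,2$, write $\nabla^lv=\sum_{i,j}(z_j-z_i)\pi_i\nabla^l\pi_j$. At each point only $O(m^2)$ terms are nonzero. By Cauchy–Schwarz and integration,

$$\|\nabla^lv\|^2\lesssim r^{d-2l}m^{-2}\sum_{|x_i-x_j|\le r}(z_i-z_j)^2\lesssim r^{2-2l}\mathcal E_N(z).$$

Next, $(Jv)_i-z_i=\sum_jS\pi_j(x_i)(z_j-z_i)$. This is a convex combination with weights $O(m^{-1})\mathbb 1_{|x_i-x_j|\le r}$, so $\|Jv-z\|_N^2\lesssim r^2\mathcal E_N(z)$.

Finally, let $\bar v=\int v\,d\mu$. The Poincaré inequality on $\mathcal M$ gives

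$$\|z-\bar v\mathbf 1\|_N\le\|z-Jv\|_N+\|J\|\,\|v-\bar v\|\lesssim\mathcal E_N(z)^{1/2},$$

which is the spectral gap. ∎

## B. Convergence of the graph resolvent

**Proposition 1.** *Outside the exceptional events of $\Omega$ and Lemmas 3 and 4,*

$$\|R_N-JRJ^*\|\lesssim\Delta .$$

We first prove three lemmas. Let $\mathcal E_r(u)=\frac12\iint w(x,y)(u(x)-u(y))^2\,d\mu(x)\,d\mu(y)$. Although $\rho$ is only Lipschitz, symmetry makes this energy accurate to second order.

**Lemma 2.** *For every $x\in\mathcal M$ and every smooth $u$,*

$$\Big|\int w(x,y)(y-x)\,d\mu(y)\Big|\lesssim1,\qquad|\mathcal E_r(u)-\mathcal E(u)|\lesssim r^2\|u\|_{H^2}^2.$$

*Proof.* Fix a small $t_0$. Pairs at geodesic distance greater than $t_0$ have $w\lesssim r^2$ and may be discarded. For the other pairs write $y=\exp_x(t\xi)$ with $|\xi|=1$. Then $t-Ct^3\le|x-y|\le t$ and $d\mathrm{vol}(y)=(1+O(t^2))t^{d-1}dt\,d\xi$.

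Since $\eta$ is nonincreasing, $w(x,y)\,d\mathrm{vol}(y)$ differs from $r^{-d-2}\eta(t/r)t^{d-1}dt\,d\xi$ by at most $\bar w(t)\,dt\,d\xi$, where

$$\bar w(t)=r^{-d-2}t^{d-1}\Big[\eta\Big(\frac{t-Ct^3}r\Big)-\eta\Big(\frac tr\Big)+Ct^2\eta\Big(\frac t{2r}\Big)\Big].$$

Substituting $s=t-Ct^3$ in the first term shows that $\int_0^{t_0}t^j\bar w(t)\,dt\lesssim r^j$ for $j=1,2$. The first claim follows, because $\rho(y)(y-x)=\rho(x)t\xi+O(t^2)$ and $\int\xi\,d\xi=0$.

For the second claim, let $d\nu=d\mathrm{vol}\,d\xi$ be the Liouville measure on the unit tangent bundle. It is invariant under the geodesic flow. A subscript $s$ will denote composition with the flow at time $s$. Put $U(x,\xi)=\nabla u(x)\cdot\xi$. The comparison above gives

$$\mathcal E_r(u)=\frac12\int_0^{t_0}r^{-d-2}\eta(t/r)t^{d-1}\mathcal I(t)\,dt+O(r^2\|u\|_{H^1}^2),\qquad \mathcal I(t)=\int\Big(\int_0^tU_s\,ds\Big)^2\rho\,\rho_t\,d\nu .$$

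Normalize $\|u\|_{H^2}=1$. We have $\|U_s-U_{s'}\|_{L^2(\nu)}\lesssim|s-s'|$ and

$$\Big(\int_0^tU_s\,ds\Big)^2=t\int_0^tU_s^2\,ds-\frac12\int_0^t\!\!\int_0^t(U_s-U_{s'})^2\,ds\,ds'.$$

By invariance, $\mathcal I(t)=t\int_0^t\int U^2\rho_{-s}\rho_{t-s}\,d\nu\,ds+O(t^4)$. Also $\rho_{-s}\rho_{t-s}=\rho(\rho_{-s}+\rho_{t-s}-\rho)+O(t^2)$. Put $G=U^2\rho$, and replace $s$ by $t-s$ in the term containing $\rho_{t-s}$. This gives

$$\mathcal I(t)=t^2\int U^2\rho^2\,d\nu+t\int_0^t\!\!\int G(\rho_s+\rho_{-s}-2\rho)\,d\nu\,ds+O(t^4).$$

By invariance again, the inner integral equals $-\int(G_s-G)(\rho_s-\rho)\,d\nu$. It is $O(s^2)$, since $\|G_s-G\|_{L^1(\nu)}\lesssim s$ and $|\rho_s-\rho|\lesssim s$. Hence $\mathcal I(t)=t^2\int U^2\rho^2\,d\nu+O(t^4)$. Integrating in $t$ and using the normalization of $\eta$ proves the claim. ∎

The next proof uses Theorem 4.2 of Paulin et al. (2016), which states the following. Let $Z$ be a bounded symmetric matrix function of independent variables. Let $Z^{(j)}$ be obtained by resampling the $j$-th variable, and put $V=\frac12\sum_j\mathbb E'(Z-Z^{(j)})^2$, where $\mathbb E'$ averages over the new variable. Then, for every integer $n\geq1$,

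$$\big(\mathbb E\operatorname{tr}(Z-\mathbb EZ)^{2n}\big)^{1/(2n)}\le\sqrt{2(2n-1)}\,\big(\mathbb E\operatorname{tr}V^n\big)^{1/(2n)}.\tag{12}$$

**Lemma 3.** *Each of the following holds w.h.p., simultaneously for all $u,v\in H^2$:*

$$|\langle Ju,Jv\rangle_N-\langle u,v\rangle|\lesssim r\sqrt\Delta\,\|u\|_{H^2}\|v\|_{H^2},$$

$$|\langle Ju,\mathbf L_NJv\rangle_N-\langle u,\mathcal Lv\rangle|\lesssim r\sqrt\Delta\,\|u\|_{H^2}\|v\|_{H^2}.$$

*Proof.* By polarization, it suffices to take $u=v$. The expectations of $\|Ju\|_N^2$ and $\mathcal E_N(Ju)$ are $\|Su\|^2$ and $(1-1/N)\mathcal E_r(Su)$. Note that $\mathcal E(Su)-\mathcal E(u)=\langle Su-u,\mathcal L(Su+u)\rangle$. By (8) and Lemma 2, both biases are $O((r^2+1/N)\|u\|_{H^2}^2)$.

For the fluctuations, fix $k_0$ and let $u=\sum_{k\le k_0}\alpha_k\tau_k\phi_k$. Then $\|u\|_{H^2}\asymp|\alpha|$ and $\|u\|_{H^1}^2\lesssim\sum_k\tau_k\alpha_k^2$. Let $Z$ be the matrix of either random quadratic form in the variable $\alpha$. The part of $Z$ that depends on $x_j$ is $Y_j(x_j)$, where, respectively,

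$$\alpha^\top Y_j(x)\alpha=\frac{(Su(x))^2}N\qquad\text{or}\qquad\alpha^\top Y_j(x)\alpha=\frac1{N^2}\sum_{i\ne j}w(x,x_i)\big(Su(x)-Su(x_i)\big)^2 .$$

In both cases, (8)–(10) give

$$0\le\alpha^\top Y_j(x)\alpha\lesssim\frac DN\min\big\{b|\alpha|^2,\ (T[u]_1(x))^2\big\}.$$

The first bound implies $Y_j(x)^2\preceq C(Db/N)Y_j(x)$. Combine this with $(Y-Y')^2\preceq2Y^2+2Y'^2$, the second bound, and (7):

$$\alpha^\top V\alpha\lesssim\frac{D^2b}N\int(T[u]_1)^2\,d(\mu_N+\mu)\lesssim\frac{D^3b}N\sum_k\tau_k\alpha_k^2 .$$

Thus $\operatorname{tr}V^n\le(CD^3b/N)^n\sum_k\tau_k^n$. The last sum is $O(1)$ by (5), since $n\ge d$. By (6) and (12),

$$\big(\mathbb E\|Z-\mathbb EZ\|^{2n}\big)^{1/(2n)}\lesssim\sqrt{b\beta/N},$$

uniformly in $k_0$. These operator norms increase with $k_0$, so monotone convergence extends the bound to the form on all of $H^2$. Markov's inequality and (4) finish the proof. ∎

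**Lemma 4.** *On $\Omega$, w.h.p., $\|(I+\mathbf L_N)Ju\|_N\lesssim r^{-1}\sqrt\Delta\,\|u\|_{H^2}$ for all $u\in H^2$.*

*Proof.* Let $\zeta_i=N^{-1}\sum_jw(x_i,x_j)(x_j-x_i)$. Conditionally on $x_i$, this is a sum of independent vectors of size $O(1/(rm))$. Their second moments sum to $O(1/(r^2m))$, and the mean of the sum is $O(1)$ by Lemma 2. Bernstein's inequality in each coordinate gives

$$(\mathbb E|\zeta_i|^{2n})^{1/(2n)}\lesssim1+r^{-1}\big(\sqrt{n/m}+n/m\big)\lesssim r^{-1}\sqrt\Delta.$$

So w.h.p. $\|\zeta\|_{L^{2d}(\mu_N)}\le\|\zeta\|_{L^{2n}(\mu_N)}\lesssim r^{-1}\sqrt\Delta$. On $\Omega$, (8) and (11) give

$$\big|[(I+\mathbf L_N)Ju]_i\big|\lesssim|\zeta_i|\,T[u]_1(x_i)+T[u]_2(x_i).$$

Let $q=2d/(d-1)$, so that $1/(2d)+1/q=1/2$. Hölder's inequality, (7), and the Sobolev bound $\|[u]_1\|_{L^q}\lesssim\|u\|_{H^2}$ give the result. ∎

*Proof of Proposition 1.* Fix $y\in\mathbb R^N$ with $\|y\|_N=1$. Put $u=RJ^*y$ and $z=R_Ny-Ju$. Then $\|u\|_{H^2}\lesssim1$. For $v\in H^2$ we have $Q_N(R_Ny,Jv)=\langle J^*y,v\rangle=Q(u,v)$. Lemma 3 therefore gives

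$$|Q_N(z,Jv)|=|Q(u,v)-Q_N(Ju,Jv)|\lesssim r\sqrt\Delta\,\|v\|_{H^2}.\tag{13}$$

Take the $v$ that Lemma 1 associates with $z$. By (13) and Lemma 4,

$$Q_N(z,z)=Q_N(z,Jv)+\big\langle y-(I+\mathbf L_N)Ju,\ z-Jv\big\rangle_N\lesssim\sqrt\Delta\,Q_N(z,z)^{1/2}.$$

So $Q_N(z,z)\lesssim\Delta$. Applying (13) again, now with $v=u$, we get

$$\langle y,(R_N-JRJ^*)y\rangle_N=Q_N(R_Ny,z)=Q_N(z,z)+Q_N(Ju,z)=O(\Delta).$$

Since $R_N-JRJ^*$ is self-adjoint, this bounds its norm. ∎

## C. Convergence of graph filters to manifold filters

Put $\Gamma=1+C_L$. On $\Omega$, the spectra of $\mathcal L$ and $\mathbf L_N$ both avoid an interval $(0,c)$. On that interval we may replace each $\hat h$ by its affine interpolant without changing either network. Then $\hat h$ is Lipschitz, and

$$|\hat h'(\lambda)|\lesssim\Gamma(1+\lambda)^{-d-1}\ \text{ a.e.},\qquad|\hat h(\lambda)|\lesssim\min\{1,\Gamma(1+\lambda)^{-d}\}\le\sqrt\Gamma\,(1+\lambda)^{-d/2}.\tag{14}$$

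**Proposition 2.** *Outside two further exceptional events, every filter satisfying Assumption 1 and every bounded measurable $v$ satisfy $\|P\hat h(\mathcal L)\|\lesssim1+\Gamma\Delta$ and*

$$\|\hat h(\mathbf L_N)Pv-P\hat h(\mathcal L)v\|_N\lesssim\Gamma\Delta\big(\|Pv\|_N+\|v\|\big)+\sqrt\Gamma\,\|R(J^*Pv-v)\|.\tag{15}$$

*Proof.* **Step 1: Hilbert–Schmidt estimates.** We have $\|(J-P)R^d\|_{HS}^2=\int G\,d\mu_N$, where now $G=\sum_k\tau_k^{2d}(S\phi_k-\phi_k)^2$. By (5) and $(S\phi_k)^2\le S(\phi_k^2)$, we have $G\lesssim1$. By (8), $\int G\,d\mu\lesssim r^4\sum_k\tau_k^{2d-2}\lesssim r^4$. Bernstein's inequality gives $\int G\,d\mu_N\lesssim r^4+\beta/N$ w.h.p. Hence

$$\|(J-P)R^d\|_{HS}\lesssim\Delta.\tag{16}$$

The operator $RJ^*PR^{d-1}$ is the average of the i.i.d. rank-one operators $u\mapsto(R^{d-1}u)(x_i)\,Rs_{x_i}$. By (5) and (9), their Hilbert–Schmidt norms are $O(\sqrt b)$. A variance computation and McDiarmid's inequality show that the average is w.h.p. within $O(\sqrt{b\beta/N})$ of its mean $RS^*R^{d-1}$. Moreover,

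$$\|R(S^*-I)R^{d-1}\|_{HS}\le\|(S-I)R\|\,\|R^{d-1}\|_{HS}\lesssim r^2.$$

So $\|R(J^*P-I)R^{d-1}\|_{HS}\lesssim\Delta$. Now write

$$(R_NP-PR)R^{d-1}=(R_N-JRJ^*)PR^{d-1}+JR(J^*P-I)R^{d-1}+(J-P)R^d.$$

Each term has Hilbert–Schmidt norm $O(\Delta)$, which gives

$$\sum_k\tau_k^{2d-2}\|(R_N-\tau_k)P\phi_k\|_N^2\lesssim\Delta^2.\tag{17}$$

**Step 2: powers.** Lemma 3 gives $\|R(J^*J-I)R\|\lesssim\Delta$. For $j\ge1$,

$$(JRJ^*)(JR^jJ^*)-JR^{j+1}J^*=J\,[R(J^*J-I)R]\,R^{j-1}J^*.$$

Proposition 1 and induction therefore give

$$\|R_N^j-JR^jJ^*\|\lesssim\Delta,\qquad1\le j\le d.\tag{18}$$

**Step 3: general filters.** Write $\hat h(1/\tau-1)=\tau^d\chi(\tau)$ for $\tau\in(0,1]$. By (14), $|\chi|\lesssim\Gamma$ and $|\chi'(\tau)|\lesssim\Gamma/\tau$. It follows that

$$|\chi(s)-\chi(\tau)|\lesssim\Gamma|s-\tau|/\tau .$$

Indeed, use the derivative bound if $s\ge\tau/2$, and the bound on $|\chi|$ otherwise. By the spectral theorem for $R_N$ and (17),

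$$\|\chi(R_N)PR^d-P\hat h(\mathcal L)\|_{HS}^2=\sum_k\tau_k^{2d}\|(\chi(R_N)-\chi(\tau_k))P\phi_k\|_N^2\lesssim\Gamma^2\Delta^2.\tag{19}$$

Also, (16) gives $\|(J-P)\hat h(\mathcal L)\|\lesssim\Gamma\Delta$, which proves the first claim.

Apply (18), (16), (19) and this last bound in turn. With errors $O(\Gamma\Delta)$ in operator norm,

$$\hat h(\mathbf L_N)=\chi(R_N)R_N^d\approx\chi(R_N)JR^dJ^*\approx\chi(R_N)PR^dJ^*\approx P\hat h(\mathcal L)J^*\approx J\hat h(\mathcal L)J^*.$$

Finally,

$$\hat h(\mathbf L_N)Pv-P\hat h(\mathcal L)v=\big(\hat h(\mathbf L_N)-J\hat h(\mathcal L)J^*\big)Pv+(J-P)\hat h(\mathcal L)v+J\hat h(\mathcal L)(J^*Pv-v).$$

Since $|\hat h(\lambda_k)|\lesssim\sqrt\Gamma\,\tau_k$ by (14), this proves (15). ∎

**Corollary 1.** *Let $\lambda_{1,N}\le\dots\le\lambda_{N,N}$ be the eigenvalues of $\mathbf L_N$. For each $k$ there are $c_k,C_k>0$, depending also on $\mathcal M$ and $\rho$, such that under (1) and $\Delta\le c_k$ the following hold with probability at least $1-\delta$:*

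1. *$|\lambda_{k,N}-\lambda_k|\le C_k\Delta$;*
2. *$P\phi_k$ is within $C_k\Delta$, in $\|\cdot\|_N$, of the span of the graph eigenvectors with indices in $\{j:\lambda_j=\lambda_k\}$.*

*Proof.* The operators $JR^2J^*$ and $RJ^*JR$ have the same nonzero eigenvalues. By Step 2 they are within $O(\Delta)$ of $R_N^2$ and $R^2$, respectively. Weyl's inequality gives $|(1+\lambda_{j,N})^{-2}-\tau_j^2|\lesssim\Delta$ for all $j\le N$. This proves the first claim. It also keeps the eigenvalues of $R_N$ with $\lambda_j\ne\lambda_k$ away from $\tau_k$, so the second claim follows from (17). ∎

## D. Proof of Theorem 1

It remains to bound the last term of (15) uniformly over all hidden features. Let $\mathcal U_B=\{R^{d/2}v:\|v\|\le B\}$. By (5), its elements are continuous and bounded by $CB$.

**Lemma 5.** *Let $a$ be a bounded measurable function on $\mathcal M$. Let $\Theta(t,x)$ be measurable and $1$-Lipschitz in $t$, with $\Theta(0,x)=0$. Then*

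$$\mathbb E\sup_{u\in\mathcal U_B}\Big|\int a(x)\Theta(u(x),x)\,d(\mu_N-\mu)(x)\Big|^2\lesssim\frac{B^2\|a\|^2}N.$$

*Proof.* Let $\varsigma_i$ be independent random signs. The contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) gives

$$\mathbb E\sup_{t\in A}\Big|\sum_i\varsigma_i\psi_i(t_i)\Big|^2\le4\,\mathbb E\sup_{t\in A}\Big|\sum_i\varsigma_it_i\Big|^2$$

for bounded $A\subset\mathbb R^N$ and $1$-Lipschitz $\psi_i$ vanishing at $0$. Symmetrize, and apply this with $\psi_i(t)=a(x_i)\Theta(t/a(x_i),x_i)$, taking $\psi_i=0$ if $a(x_i)=0$. The quantity to be bounded is at most

$$\frac{16}{N^2}\,\mathbb E\sup_{u\in\mathcal U_B}\Big|\sum_i\varsigma_ia(x_i)u(x_i)\Big|^2=\frac{16B^2}N\int a^2\sum_k\tau_k^d\phi_k^2\,d\mu .$$

Now use (5). ∎

*Proof of Theorem 1.* Put $A_l=F^{l-1}\|f\|_\infty$. If $f=0$, both networks vanish and only the last step below is needed, so assume $f\ne0$.

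Assumptions 1 and 2 give $\|f_l^p\|\le A_l$ and $\|z_l^p\|_N\le A_l$ for $l\geq1$. By (14), for every $\mathbf H$,

$$f_l^p=\sigma(u_l^p)\quad\text{with}\quad u_l^p\in\mathcal U_{B_l},\qquad B_l=C\sqrt\Gamma A_l.$$

The first claim of Proposition 2 gives $\|Pf_l^p\|_N\le\|Pu_l^p\|_N\lesssim(1+\Gamma\Delta)A_l$. If $\Gamma\Delta>1$, then (2) follows from the triangle inequality. In proving (2) we may thus assume $\|Pf_l^p\|_N\lesssim A_l$.

**Sampling the features.** Define

$$X_0=\frac{\|R(J^*Pf-f)\|}{\|f\|_\infty},\qquad X_l=\frac1{B_l}\sup_{u\in\mathcal U_{B_l}}\big\|R\big(J^*P\sigma(u)-\sigma(u)\big)\big\|\quad(l\geq1).$$

For bounded $v$, (8) gives $\|R(S^*v-v)\|\lesssim r^2\|v\|$, while

$$\|R(J^*Pv-S^*v)\|^2=\sum_k\tau_k^2\Big(\int v\,S\phi_k\,d(\mu_N-\mu)\Big)^2.$$

Bound each summand by Lemma 5 with $a=S\phi_k$ and $\Theta=\sigma$, or by a variance computation when $v=f$. By (9),

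$$\sum_k\tau_k^2\|S\phi_k\|^2=\int\|Rs_x\|^2\,d\mu(x)\lesssim b.$$

It follows that $\mathbb EX_l\lesssim r^2+\sqrt{b/N}$ for every $l\geq0$. Changing one sample point changes each $X_l$ by $O(\sqrt b/N)$, again by (9). McDiarmid's inequality and (4) give, w.h.p.,

$$\sum_{l=0}^{L-1}X_l\lesssim L\Delta.\tag{20}$$

**Propagation through the layers.** Let $E_l=\sup_{\mathbf H}\max_p\|z_l^p-Pf_l^p\|_N$, so that $E_0=0$. Since $\sigma$ and $\hat h(\mathbf L_N)$ are contractions,

$$\|z_l^p-Pf_l^p\|_N\le\sum_q\Big(\|z_{l-1}^q-Pf_{l-1}^q\|_N+\big\|\hat h_l^{pq}(\mathbf L_N)Pf_{l-1}^q-P\hat h_l^{pq}(\mathcal L)f_{l-1}^q\big\|_N\Big).$$

By (15), $E_l\le FE_{l-1}+C\Gamma A_l(\Delta+X_{l-1})$. Since $F^{L-l}A_l=A_L$, iteration and (20) give $E_L\lesssim L\Gamma A_L\Delta$. This is (2).

**Comparing the risks.** By Assumption 3,

$$GA\le E_L+\sup_{u\in\mathcal U_{B_L}}\Big|\int\ell(\sigma(u),g)\,d(\mu_N-\mu)\Big|.$$

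Apply Lemma 5 with $a=1$ and $\Theta(t,x)=\ell(\sigma(t),g(x))-\ell(0,g(x))$. The remaining function $\ell(0,g)$ does not depend on $u$ and is bounded by $\|g\|_\infty$. Together with McDiarmid's inequality, this bounds the supremum w.h.p. by

$$C(B_L+\|g\|_\infty)\sqrt{\beta/N}\lesssim(\Gamma A_L+\|g\|_\infty)\Delta.$$

This proves (3). The two choices of bandwidth are checked by substitution. ∎

## E. Proof of Theorem 2

Fix $k$ and use the notation of Appendix D on $\mathcal M_k$, with $\delta/K$ in place of $\delta$. By Assumption 3, the $k$-th terms of the two risks differ by at most

$$E_L+\sup_{u\in\mathcal U_{B_L}}\Big|\int\sigma(u)\,d(\mu_{N_k}-\mu_k)\Big|.$$

The first term is bounded by (2). The second is $O(B_L\Delta_k)$ w.h.p., by Lemma 5 and McDiarmid's inequality. Take a union bound over $k$ and sum. ∎

## F. Proof of Theorem 3

The matrix $e^{-\mathbf L_N}$ has nonnegative entries and preserves constants, and $1/2\le f\le3/2$. So the ReLU acts as the identity in both networks. The MNN output is $g$, hence $R_{\mathcal M}=0$ and $GA\le1$.

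For the upper bound, integrate (3) over $\delta\ge2Ne^{-m/C_0}$, and use $GA\le1$ for the remaining probability. That probability is $O(1/m)$ when $m\geq C\log(2N)$ with $C$ large.

For the lower bounds, put $y=P\phi$ and $\xi=(\mathbf L_N-\lambda)y$. We use $|\phi|\le1$, and then the inequality $e^{-t}\ge1-t+t^2/(2+|t|)$, valid for all real $t$, on the spectrum of $\mathbf L_N-\lambda$:

$$GA\ge\big\langle y,(e^{-\mathbf L_N}-e^{-\lambda})y\big\rangle_N\ge e^{-\lambda}\Big(-\langle y,\xi\rangle_N+\frac{\|\xi\|_N^2}{2+\lambda+\|\mathbf L_N\|}\Big).\tag{21}$$

**The first term.** The function $\phi$ is a spherical harmonic of degree two, so $\lambda=(d+1)\rho$. By the Funk–Hecke formula,

$$\int w(x,x')(\phi(x)-\phi(x'))\,d\mu(x')=\lambda^{(r)}\phi(x),\qquad\lambda^{(r)}=\frac{d+1}d\int w(x,x')\big(1-(x\cdot x')^2\big)\,d\mu(x').$$

In terms of the chord length $t=|x-x'|$, we have $1-(x\cdot x')^2=t^2(1-t^2/4)$. The area element is $|S^{d-1}|\,t^{d-1}(1-t^2/4)^{(d-2)/2}\,dt$. By the normalization of $\eta$,

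$$\lambda^{(r)}=\lambda\,\frac{|S^{d-1}|}d\int_0^{2/r}\eta(s)s^{d+1}\Big(1-\frac{r^2s^2}4\Big)^{d/2}ds\le\lambda-cr^2.$$

Therefore

$$\mathbb E[-\langle y,\xi\rangle_N]=\big(\lambda-(1-1/N)\lambda^{(r)}\big)\|\phi\|^2\gtrsim r^2.$$

Now $\langle y,\xi\rangle_N=\mathcal E_N(y)-\lambda\|y\|_N^2$. The energy is a multiple of a U-statistic of order two with kernel $O(\kappa)$. Hence $\langle y,\xi\rangle_N$ has variance $O(N^{-1}+N^{-2}r^{-d})=O(N^{-1})$. The second term in (21) is nonnegative, so Chebyshev's inequality gives $\mathbb P(GA\ge c\epsilon)\ge1-C/(N\epsilon^2)$.

**The second term.** Conditioning on $x_1$ gives

$$\mathbb E\|\xi\|_N^2\ge\mathbb E\operatorname{Var}(\xi_1\mid x_1)=\frac{N-1}{N^2}\Big(\iint w(x,x')^2(\phi(x)-\phi(x'))^2\,d\mu\,d\mu-(\lambda^{(r)})^2\|\phi\|^2\Big).$$

For small $r$, the pairs with $|x-x'|\le r$ contribute at least $cr^{-d-2}$ to the double integral, because $\phi$ is smooth and nonconstant. Thus $\mathbb E\|\xi\|_N^2\gtrsim1/(r^2m)$.

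We always have $\|\xi\|_N^2\lesssim r^{-2d-4}\le N^4$. Also $\mathbb P(\Omega^c)\le e^{-cm}\le N^{-6}$ when the constant in the hypothesis is large. So $\mathbb E[\mathbb 1_\Omega\|\xi\|_N^2]\gtrsim1/(r^2m)$ as well. On $\Omega$,

$$\|\mathbf L_N\|\le2\max_i\sum_j\mathbf W_{ij}\lesssim r^{-2}.$$

The second term in (21) therefore has expectation at least $c/m$. Adding the two terms gives

$$\mathbb E\,GA\gtrsim r^2+\frac1m=\epsilon+\frac1{N\epsilon^{d/2}}.\qquad∎$$
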